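\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\tilde{\mathcal{A}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bga}{\bar{\gamma}}
\newcommand{\br}{\mathbf{BR}}
\newcommand{\fp}{\mathbf{FP}}
\newcommand{\tK}{\widetilde{K}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[A factorial mesh-independent rate for potential MFGs]{A factorial mesh-independent rate for second-order potential mean field games}
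\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Generalized Frank-Wolfe (GFW) algorithm for convex potential second-order mean field games in dimension $d$, discretized with the theta-scheme. Liu and Pfeiffer proved a mesh-independent linear rate of convergence for semi-concave data and a separable running cost. We change only the stepsizes, which we compute from the previous Frank-Wolfe gaps. The linear rate then holds without these two assumptions. If the Hamiltonian and the potential have H\"older continuous second derivatives, the optimality gap after $k$ iterations is at most $k^{-(\kappa-o(1))k}$, with $\kappa=(d+4)/(d+2)$, uniformly in the mesh and in the initial guess. No choice of stepsizes achieves a larger exponent on this class of problems.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and main contributions}

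Mean field games (MFGs), which go back to \cite{LL,HMC}, model Nash equilibria in large populations of interacting agents. We ask how fast the equilibrium of a discretized second-order MFG can be computed from best responses. The system under study is posed on $Q\coloneqq[0,1]\times\mathbb{T}^d$, with $\sigma>0$:
\begin{equation}\label{eq:mfg}\tag{MFG}
\begin{cases}
-\partial_t u-\sigma\Delta u+H^c(t,x,\nabla u)=f^c(t,x,m(t)),\\
\partial_t m-\sigma\Delta m+\dv(vm)=0,\qquad v=-H^c_p(t,x,\nabla u),\\
m(0)=m_0^c,\qquad u(1)=g^c.
\end{cases}
\end{equation}
Here $H^c(t,x,p)=\sup_{v\in\R^d}\{-p\cdot v-\ell^c(t,x,v)\}$. When $f^c$ derives from a convex potential, \eqref{eq:mfg} is the optimality system of a convex problem, to which the Generalized Frank-Wolfe (GFW) algorithm \cite{BLM} applies. An iteration computes the best response to the current distribution and moves towards it with a stepsize $\lambda_k\in[0,1]$. Fictitious play \cite{CH} is the case $\lambda_k=1/(k+1)$.

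Lavigne and Pfeiffer \cite{LavP} obtained sublinear and linear rates for this algorithm at the continuous level, using techniques from \cite{KW}. Liu and Pfeiffer \cite{LP} combined it with the theta-scheme of \cite{BLP} and proved rates that are \emph{mesh-independent}, meaning that their constants do not depend on the discretization parameters. Their strongest result \cite[Thm.~4.9]{LP} bounds the optimality gap $\gamma_k$, under a line-search rule, by
\begin{equation}\label{eq:old}
\gamma_k\le C\delta^k,\qquad \delta\in(0,1).
\end{equation}
It requires the data to be semi-concave in $x$ and the running cost to be separable in the coordinates of $v$. More recently, Nakamura and Saito extended the rates of \cite{LavP} to local couplings and quadratic Hamiltonians \cite{NS1}, and analyzed a fully discrete version with predefined stepsizes \cite{NS2}. Non-potential games are considered in \cite{YCLZ}. All these rates are at best linear. Newton's method converges faster \cite{CT,BLS}, but these results are local, and each iteration requires the solution of a coupled linearized system.

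Our purpose is to determine the best mesh-independent rate that the algorithm of \cite{LP} can achieve. We keep the algorithm, with one best response per iteration, and propose a new rule for $\lambda_k$. With this rule, \eqref{eq:old} holds without semi-concavity and without separability. If the Hamiltonian and the potential are moreover of class $\mathcal{C}^{2,\beta}$, in $p$ and in $m$ respectively, the same rule gives
\begin{equation}\label{eq:new}
\gamma_k\le\Big(\frac{C\log^3(k+2)}{k}\Big)^{\kappa k},\qquad \kappa\coloneqq\frac{d+4}{d+2},
\end{equation}
for every $k\ge1$, every admissible mesh and every initial guess (Theorem \ref{thm:main}). In particular, $\gamma_k=\mathcal{O}(1/k!)$ in every dimension. Two lower bounds complete this result. For $\beta\le\min\{1,d/2\}$, no choice of stepsizes can guarantee a gap smaller than $(c/k)^{\kappa k}$ (Theorem \ref{thm:lower}), so that $\kappa$ is optimal. For couplings that are only Lipschitz continuous, no deterministic method that evaluates the coupling once per iteration can guarantee more than a linear rate (Proposition \ref{prop:lower}). The additional smoothness therefore cannot be dropped from \eqref{eq:new}. We are not aware of an earlier superlinear rate for the GFW algorithm in mean field games.

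Several ideas are borrowed from numerical linear algebra. The conjugate gradient method converges superlinearly for compact perturbations of the identity \cite{Win}, and it does so mesh-independently \cite{AK}. Stepsizes built from Ritz values were introduced for gradient methods by Fletcher \cite{Fle}; see \cite{ZGY} for their computation from scalar moments and \cite{Gu} for the superlinear convergence of cyclic variants. A local, linear, mesh-independent rate for the related Barzilai-Borwein method is proved in \cite{AzK}. Running many plain iterations before eliminating the dominant modes is classical in vector extrapolation \cite{Sidi}. Our lower bounds adapt the polynomial and resisting-oracle arguments of \cite{NY}. What is specific to the present work is as follows. The Frank-Wolfe gaps of undamped iterations are approximate moments of a spectral measure of the linearized best-response mapping. They can be converted into stepsizes in $[0,1]$, in a way that tolerates the nonlinear error. Finally, the eigenvalues of the linearized mapping decay like $j^{-\kappa/2}$, uniformly in the mesh.

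Section \ref{sec:model} describes the discrete problem. Section \ref{sec:results} contains the stepsize rule and the main results. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.

\subsection{Notation}

Let $\Delta t=1/T$ and $h=1/N$, for two positive integers $T$ and $N$. We set $\cT=\{0,\dots,T-1\}$ and $S=h\mathbb{Z}^d/\mathbb{Z}^d\subset\mathbb{T}^d$. The Euclidean norm is $|\cdot|$. Norms of grid functions are normalized. On $S$ and on $\cT\times S$, respectively, we write
\begin{align*}
(y,z)&=h^d\sum_{x\in S}y(x)\cdot z(x), & \|y\|_q^q&=h^d\sum_{x\in S}|y(x)|^q,\\
\langle y,z\rangle&=\Delta t\sum_{t\in\cT}(y(t),z(t)), & \|y\|_{p,q}^p&=\Delta t\sum_{t\in\cT}\|y(t)\|_q^p,
\end{align*}
with maxima for infinite exponents. The maximum in time includes $t=T$ when $y(T)$ is defined. A \emph{density} is a function $m\ge0$ on $S$ with $(m,1)=1$. The probability vectors of \cite{LP} are $h^d$ times our densities.

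We denote by $\nabla_h$ and $\dv_h$ the centered gradient and divergence, and by $\Delta_h$ the standard $(2d+1)$-point Laplacian. The operator $\mathcal{I}_h$ averages a function on $\mathbb{T}^d$ over the cells $x+[-h/2,h/2)^d$, $x\in S$. The extension of a grid function $y$ that is constant on each cell is $y^\sharp$.

\section{The discrete potential mean field game}\label{sec:model}

\subsection{Problem formulation}

Let $\mathcal{D}$ be the set of probability densities in $\mathbb{L}^2(\mathbb{T}^d)$. The next two assumptions are among those of \cite{LP}. They are in force throughout.

\begin{ass}\label{ass:A}
We have $m_0^c\in\mathcal{D}\cap\mathbb{L}^\infty(\mathbb{T}^d)$, and the following holds.
\begin{enumerate}
\item \emph{Regularity.} The cost $\ell^c$ is $\mathcal{C}^1$ in $v$ and $L_\ell$-Lipschitz in $t$ and in $x$, and $\ell^c_v$ is $L_\ell$-Lipschitz in $t$. The function $g^c$ is $L_g$-Lipschitz. The function $f^c\colon Q\times\mathcal{D}\to\R$ is $L_f$-Lipschitz in each of its three variables, with the $\mathbb{L}^2$-norm on $\mathcal{D}$.
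\item \emph{Strong convexity.} The function $\ell^c(t,x,\cdot)$ is $\alpha$-strongly convex, with $\alpha>0$.
\item \emph{Monotonicity.} $\int_{\mathbb{T}^d}(f^c(t,x,m')-f^c(t,x,m))(m'-m)(x)\,dx\ge0$ for all $m,m'\in\mathcal{D}$.
\end{enumerate}
\end{ass}

\begin{ass}\label{ass:B}
There is a function $F^c\colon[0,1]\times\mathcal{D}\to\R$ such that
\[
F^c(t,m')-F^c(t,m)=\int_0^1\!\!\int_{\mathbb{T}^d}f^c\big(t,x,m+r(m'-m)\big)(m'-m)(x)\,dx\,dr.
\]
\end{ass}

The third assumption is used only where it is mentioned. It holds for a quadratic Hamiltonian and an affine coupling, as in the numerical example of \cite{LP}.

\begin{ass}\label{ass:C}
There are $\beta\in(0,1]$ and $L_\beta>0$ with the following properties.
\begin{enumerate}
\item The function $H^c(t,x,\cdot)$ is $\mathcal{C}^2$, and $H^c_{pp}(t,x,\cdot)$ is $\beta$-H\"older continuous with constant $L_\beta$ on the ball $\{|p|\le\sqrt d(L_\ell+L_f+L_g)\}$.
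\item For all $t$ and $m\in\mathcal{D}$, there is a bounded linear operator $Df^c(t,m)$ on $\mathbb{L}^2(\mathbb{T}^d)$ with
\[
\|f^c(t,\cdot,m')-f^c(t,\cdot,m)-Df^c(t,m)(m'-m)\|_{\mathbb{L}^2}\le L_\beta\|m'-m\|_{\mathbb{L}^2}^{1+\beta},\quad\forall m'\in\mathcal{D}.
\]
\end{enumerate}
\end{ass}

Fix $\theta\in(1/2,1)$ and let $M=\alpha^{-1}\big(2\max_Q|\ell_v^c(\cdot,\cdot,0)|+\sqrt d(L_\ell+L_f+L_g)\big)$. As in \cite{BLP,LP}, all meshes satisfy
\begin{equation}\label{eq:CFL}\tag{CFL}
\Delta t\le\frac{h^2}{2d(1-\theta)\sigma},\qquad h\le\frac{2(1-\theta)\sigma}{M}.
\end{equation}
By a \emph{constant} we mean a positive number that depends only on $d$, $\sigma$, $\theta$, $\alpha$, $L_\ell$, $L_f$, $L_g$, $M$, $\|m_0^c\|_{\mathbb{L}^\infty}$ and, under Assumption \ref{ass:C}, on $\beta$ and $L_\beta$. Constants are thus independent of the mesh and of the initial guess. The constants $C\ge1$ and $c\le1$ may change from line to line.

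The discrete data are $g=g^c|_S$, $m_0=\mathcal{I}_hm_0^c$, $\ell(t,x,v)=\ell^c(t\Delta t,x,v)$, and
\begin{gather*}
f(t,\cdot,m)=\mathcal{I}_hf^c(t\Delta t,\cdot,m^\sharp),\qquad F(t,m)=F^c(t\Delta t,m^\sharp),\\
H(t,x,p)=\max_{|v|\le M}\{-p\cdot v-\ell(t,x,v)\}.
\end{gather*}
We often omit the arguments $(t,x)$. For a curve of densities $m$, let $f[m](t,x)=f(t,x,m(t))$. Let $\cL$ be the convex set of functions $\varphi$ on $\cT\times S$ such that $|\varphi(t,x)-\varphi(t,x')|\le L_fh$ for all neighboring $x,x'\in S$. Assumption \ref{ass:A} gives
\begin{equation}\label{eq:flip}
f[m]\in\cL,\qquad \|f(t,\cdot,m(t))-f(t,\cdot,m'(t))\|_\infty\le L_f\|m(t)-m'(t)\|_2.
\end{equation}

The theta-scheme involves the commuting self-adjoint operators
\[
R=(I-\theta\sigma\Delta t\Delta_h)^{-1},\qquad E=I+(1-\theta)\sigma\Delta t\Delta_h,\qquad P=RE.
\]
The operator $R$ is the convolution with a strictly positive probability kernel. By \eqref{eq:CFL}, $E+\Delta t\,v\cdot\nabla_h$ is a Markov operator whenever $|v|\le M$. Given a control $v$ with $\|v\|_{\infty,\infty}\le M$, define $m=\fp(v)$ by
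\begin{equation}\label{eq:FP}
m(t+1)=Pm(t)-\Delta t\,R\dv_h(v(t)m(t)),\qquad m(0)=m_0.
\end{equation}
Then $m(t)$ is a density, and it is strictly positive for $t\ge1$. Given $\varphi\in\cL$, define $u^\varphi$ and $p^\varphi$ by
\begin{equation}\label{eq:HJB}
p^\varphi(t)=\nabla_hRu^\varphi(t+1),\quad u^\varphi(t)=Pu^\varphi(t+1)+\Delta t\big(\varphi(t)-H(p^\varphi(t))\big),\quad u^\varphi(T)=g,
\end{equation}
and set $v^\varphi=-H_p(p^\varphi)$, $m^\varphi=\fp(v^\varphi)$, $w^\varphi=m^\varphi v^\varphi$. The theta-scheme of \cite{BLP} is the equation $m=m^{f[m]}$.

\subsection{Potential formulation}

Let $\cA=\{(m,mv)\mid m=\fp(v),\ \|v\|_{\infty,\infty}\le M\}$. For $(m,w)=(m,mv)\in\cA$, the cost and its partial linearization are
\begin{align*}
J(m,w)&=\langle\ell(v),m\rangle+(g,m(T))+\Delta t\sum_{t\in\cT}F(t,m(t)),\\
J_\varphi(m,w)&=\langle\ell(v),m\rangle+(g,m(T))+\langle\varphi,m\rangle.
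\end{align*}
We use the following facts from \cite[Lem.~2.6, 2.7, 2.9, 4.2 and 4.4]{LP}. The set $\cA$ and the functions $J_\varphi$ are convex. The function $F(t,\cdot)$ is a convex potential of $f(t,\cdot,\cdot)$, so that on $\cA$,
\begin{equation}\label{eq:convex}
J(m',w')-J(m,w)\ge J_{f[m]}(m',w')-J_{f[m]}(m,w).
\end{equation}
The theta-scheme has a unique solution $m_h$. We set $\varphi_h=f[m_h]$ and write $u_h,p_h,v_h,w_h$ for the functions associated with $\varphi_h$. The pair $(m_h,w_h)$ minimizes $J$ over $\cA$.

The next lemma is essentially contained in \cite{BLP}. We include its short proof.

\begin{lem}\label{lm:BR}
Let $\varphi,\varphi'\in\cL$. Then $\|u^\varphi-u^{\varphi'}\|_{\infty,\infty}\le\|\varphi-\varphi'\|_{\infty,\infty}$. The function $p^\varphi$ takes its values in the ball of radius $\sqrt d(L_\ell+L_f+L_g)$, on which $H$ and $H_p$ coincide with $H^c$ and $H^c_p$. Moreover, with $V(\varphi)\coloneqq J_\varphi(m^\varphi,w^\varphi)$,
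\begin{equation}\label{eq:fund}
J_\varphi(m,mv)-V(\varphi)\ge\frac\alpha2\big\langle|v-v^\varphi|^2,m\big\rangle,\qquad\forall(m,mv)\in\cA.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:HJB}, $u^\varphi(t)$ is the pointwise minimum, over constant vectors $|v|\le M$, of the functions $(E+\Delta t\,v\cdot\nabla_h)Ru^\varphi(t+1)+\Delta t(\ell(t,\cdot,v)+\varphi(t))$. Convolution with a probability kernel increases neither the maximum norm nor the Lipschitz constant. Backward induction gives the first two claims. If $p$ lies in the ball, the maximizer $v$ in the definition of $H^c(p)$ satisfies $\alpha|v|\le|p|+|\ell_v^c(0)|$. Hence $|v|\le M$, and the truncation has no effect.

Finally, \eqref{eq:FP} and \eqref{eq:HJB} give
\[
(u^\varphi(t+1),m(t+1))-(u^\varphi(t),m(t))=\Delta t\big((H(p^\varphi)+p^\varphi\cdot v-\varphi)(t),m(t)\big).
\]
Summing over $t$, we get $J_\varphi(m,mv)=(u^\varphi(0),m_0)+\langle\ell(v)+p^\varphi\cdot v+H(p^\varphi),m\rangle$. The function $\ell(v)+p^\varphi\cdot v+H(p^\varphi)$ is $\alpha$-strongly convex in $v$, and its minimum is zero, attained at $v^\varphi$. This yields \eqref{eq:fund}.
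\end{proof}

\section{Generalized Frank-Wolfe algorithm: a moment rule}\label{sec:results}

\subsection{Algorithm and stepsizes}

The best-response mapping is $\br(m)=(m^{f[m]},w^{f[m]})$. Algorithm \ref{alg} is Algorithm 2 of \cite{LP}.

\medskip
\begin{algorithm}[H]
Choose a curve of densities $m^0$ and set $(m^1,w^1)=\br(m^0)$\;
\For{$k=1,2,\ldots$}{
Compute $(\bar m^k,\bar w^k)=\br(m^k)$\;
Choose $\lambda_k\in[0,1]$ and set $(m^{k+1},w^{k+1})=(1-\lambda_k)(m^k,w^k)+\lambda_k(\bar m^k,\bar w^k)$\;
}
\caption{GFW algorithm for the theta-scheme}\label{alg}
\end{algorithm}
\medskip

Let $\varphi^k=f[m^k]$ and $u^k=u^{\varphi^k}$. The optimality gap and the Frank-Wolfe gap are
\[
\gamma_k=J(m^k,w^k)-J(m_h,w_h),\qquad \bga_k=J_{\varphi^k}(m^k,w^k)-J_{\varphi^k}(\bar m^k,\bar w^k).
\]
The number $\bga_k$ is available when $\lambda_k$ is chosen. The line-search rule of \cite{LP} is
\begin{equation}\label{eq:LS}
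\lambda_k=\min\Big\{1,\ \frac{\bga_k}{L_f\|m^k-\bar m^k\|_{\infty,2}^2}\Big\},
\end{equation}
with $\lambda_k=1$ if the denominator vanishes. We use it only as a safeguard.

\begin{defn}[Moment rule]\label{def:rule}
The iterations are grouped into cycles, the first of which starts at $k=1$. For a cycle that starts at $k=s$, let
\[
b=\Big\lceil\frac{s}{\log^2(s+2)}\Big\rceil,\qquad n=\Big\lceil\frac{s}{\log^3(s+2)}\Big\rceil,\qquad \tau=b^{-2b}\bga_s,\qquad s^+=s+b+3n+2.
\]
\begin{enumerate}
\item \emph{Measurement.} Take $\lambda_k=1$ for $s\le k\le s+b+2n$.
\item \emph{Elimination.} Form the matrix $\mathcal{M}=(\bga_{s+1+b+i+j})_{0\le i,j\le n}+\tau I$. If it is positive definite, let $a\in\R^{n+1}$ minimize $a^\top\mathcal{M}a$ subject to $a_n=1$, and let $y_1,\dots,y_n\in\mathbb{C}$ be the roots of $q_a(y)=\sum_{i=0}^na_iy^i$. Otherwise let $y_1=\dots=y_n=0$. Take
\[
\lambda_{s+b+2n+i}=\frac1{1+|y_i|^{1/2}}\quad(1\le i\le n),\qquad\lambda_{s^+-1}=1.
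\]
\item \emph{Safeguard.} From $k=s^+$ on, use \eqref{eq:LS} as long as $\bga_k>2^{-b}\bga_s$. The next cycle starts at the first $k\ge s^+$ such that $\bga_k\le2^{-b}\bga_s$.
\end{enumerate}
\end{defn}

The rule stores only scalars. It needs no derivative of the coupling and no knowledge of $\beta$ or $L_\beta$. Compared with \eqref{eq:LS}, its extra cost is one linear system and one polynomial equation of size $n$ per cycle, whatever the mesh.

\subsection{Main results}

Recall that $\kappa=(d+4)/(d+2)\in(1,2)$.

\begin{thm}[Linear and factorial rates]\label{thm:main}
Let Assumptions \ref{ass:A}-\ref{ass:B} and condition \eqref{eq:CFL} hold. Run Algorithm \ref{alg} with the moment rule, from any initial guess.
\begin{enumerate}
\item There are constants $C$ and $\delta\in(0,1)$ such that for all $k\ge1$,
\begin{equation}\label{eq:linear}
\gamma_k\le\bga_k\le C\delta^k,\qquad \|u^k-u_h\|_{\infty,\infty}+\|m^k-m_h\|_{\infty,2}\le C\sqrt{\gamma_k}.
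\end{equation}
\item If Assumption \ref{ass:C} also holds, there is a constant $C$ such that for all $k\ge1$,
\begin{equation}\label{eq:factorial}
\gamma_k\le\bga_k\le\Big(\frac{C\log^3(k+2)}{k}\Big)^{\kappa k}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
Suppose that \eqref{eq:mfg} has a unique solution, with $u,m\in\mathcal{C}^{1+r/2,2+r}(Q)$ and $v\in\mathcal{C}^r(Q)\cap\mathbb{L}^\infty(0,1;\mathcal{C}^{1+r}(\mathbb{T}^d))$ for some $r\in(0,1)$. By \cite[Thm.~2.10]{BLP}, $u_h$ and $m_h$ are within $\mathcal{O}(h^r)$ of the grid values of $u$ and of the cell averages of $m$, in the norms $\|\cdot\|_{\infty,\infty}$ and $\|\cdot\|_{\infty,1}$. Under Assumption \ref{ass:C}, the iterates reach this accuracy after
\[
\Big(\frac{2r}\kappa+o(1)\Big)\frac{\log(1/h)}{\log\log(1/h)}
\]
iterations, whereas the bound in \cite{LP} is of order $\log(1/h)$.
\end{rem}

In the two lower bounds, $d$, $\sigma$ and $\theta$ are arbitrary, and
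\begin{equation}\label{eq:simple}
\ell^c=\tfrac12|v|^2,\qquad g^c=0,\qquad m_0^c=1,\qquad L_\ell=L_g=0,\qquad\alpha=L_f=1.
\end{equation}
The first one concerns all sequences such that
\begin{equation}\label{eq:hull}
(m^j,w^j)\in\operatorname{conv}\{\br(m^0),\dots,\br(m^{j-1})\},\qquad\forall j\ge1.
\end{equation}
This covers Algorithm \ref{alg} with any stepsizes, even stepsizes chosen with full knowledge of the problem. It also covers the fully corrective variant, which minimizes $J$ over this convex hull.

\begin{thm}[Optimality of the exponent]\label{thm:lower}
Assume \eqref{eq:simple}, and let $0<\beta\le\min\{1,d/2\}$ and $L_\beta=1$. There is a constant $c$ with the following property. For every $k\ge1$, there exist a coupling satisfying Assumptions \ref{ass:A}-\ref{ass:C}, a mesh satisfying \eqref{eq:CFL} and an initial guess $m^0$ such that $\gamma_k\ge(c/k)^{\kappa k}$ for every sequence satisfying \eqref{eq:hull}.
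\end{thm}

We call \emph{black-box method} a deterministic procedure that knows all the data and parameters except the coupling, chooses $m^0$, and then chooses each $(m^j,w^j)\in\cA$ as a function of $f[m^0],\dots,f[m^{j-1}]$. Algorithm \ref{alg} is of this type, both with \eqref{eq:LS} and with the moment rule.

\begin{prop}[Lipschitz couplings]\label{prop:lower}
Assume \eqref{eq:simple} and fix a mesh satisfying \eqref{eq:CFL}, with $N\ge3$ and $T\ge2$. There is $\delta_0>0$, depending only on $d$, $\sigma$, $\theta$ and this mesh, with the following property. For every black-box method and every $k\ge1$, some coupling satisfying Assumptions \ref{ass:A}-\ref{ass:B} leads to $\gamma_k\ge\delta_0^k$.
\end{prop}

\section{Mesh-independent convergence analysis}\label{sec:upper}

\subsection{Linear estimates for the theta-scheme}

For a vector field $w$ and a function $\varphi$ on $\cT\times S$, set
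\[
\Gamma w(t)=-\Delta t\sum_{0\le t'<t}RP^{t-t'-1}\dv_hw(t'),\qquad G\varphi(t)=\Delta t\sum_{t<t'<T}\nabla_hRP^{t'-t-1}\varphi(t').
\]
Then $\langle\Gamma w,\varphi\rangle=\langle w,G\varphi\rangle$, and \eqref{eq:FP} reads $m(t)=P^tm_0+\Gamma(vm)(t)$. Given a control $v$, define $\mu=\Gamma_vw$ and $p=G_v\varphi$ by the triangular systems
\[
\mu=\Gamma(v\mu+w),\qquad p=G(v\cdot p+\varphi).
\]
In other words, $\Gamma_v=(I-\Gamma v)^{-1}\Gamma$ and $G_v=(I-Gv^\top)^{-1}G$. These two operators are adjoint, since $\langle\mu,v\cdot p+\varphi\rangle=\langle v\mu+w,p\rangle$.

We will use Fourier symbols at the frequencies $\xi\in\mathbb{Z}^d\cap(-N/2,N/2]^d$. The symbol of $-\Delta_h$ is $\omega=4h^{-2}\sum_i\sin^2(\pi h\xi_i)$, and that of $\nabla_h$ is $\mathrm{i}\zeta$, with $\zeta_i=h^{-1}\sin(2\pi h\xi_i)$. With $z=\sigma\Delta t\,\omega$, the symbols of $R$ and $P$ are $\hat R=(1+\theta z)^{-1}$ and $\hat P=1-z\hat R$. Condition \eqref{eq:CFL} gives $z\le2/(1-\theta)$. Therefore
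\begin{equation}\label{eq:symbols}
\begin{gathered}
16|\xi|^2\le\omega\le4\pi^2|\xi|^2,\qquad|\zeta|^2\le\omega,\qquad c\le\hat R\le1,\\
1-\hat P^2=z\hat R^2\big(2+(2\theta-1)z\big)\ge2z\hat R^2.
\end{gathered}
\end{equation}

\begin{lem}[Stability]\label{lm:linear}
Let $\|v\|_{\infty,\infty}\le M$. For each of the norms $\|\cdot\|_{\infty,\infty}$, $\|\cdot\|_{\infty,2}$ and $\|\cdot\|_{2,2}$, the operators $(I-\Gamma v)^{-1}$, $(I-Gv^\top)^{-1}$, $\Gamma_v$ and $G_v$ are bounded by a constant. Moreover,
\begin{equation}\label{eq:energy}
\|\Gamma_vw\|_{\infty,2}\le C\|w\|_{2,2},\qquad\|G_v\varphi\|_{2,2}\le C\|\varphi\|_{1,2}.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} For $r>0$, the operator $e^{r\Delta_h}$ is the convolution with the law of $hX$ modulo $\mathbb{Z}^d$, where the coordinates of $X$ are independent differences of two independent Poisson variables of mean $\rho=r/h^2$. The law $(\varpi_l)_{l\in\mathbb{Z}}$ of $X_1$ has the generating function $\exp(\rho(y+y^{-1}-2))$. Differentiating it gives $l\varpi_l=\rho(\varpi_{l-1}-\varpi_{l+1})$. Hence
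\[
\sum_l|\varpi_{l+1}-\varpi_{l-1}|=\frac{\mathbb{E}|X_1|}\rho\le\sqrt{2/\rho}.
\]
Each component of $\nabla_he^{r\Delta_h}$ thus has a kernel of total variation at most $(2r)^{-1/2}$.

For $j\ge1$, we have $R^j=\mathbb{E}\exp(\theta\sigma\Delta t\,Z\Delta_h)$, where $Z$ has the Gamma law of shape $j$ and scale $1$. We also have $\mathbb{E}Z^{-1/2}\le\sqrt{\pi/j}$. This is an equality for $j=1$, and for $j\ge2$ it follows from $\mathbb{E}Z^{-1}=1/(j-1)$. Since $RP^{j-1}=R^jE^{j-1}$, the kernels of $\nabla_hRP^{j-1}$ and $RP^{j-1}\dv_h$ have total variation at most $C(j\Delta t)^{-1/2}$.

\textbf{Step 2.} By Step 1 and Young's convolution inequality, $\Gamma$ and $G$ are bounded for the three norms. If the norms are weighted by $e^{-\rho t\Delta t}$, with $\rho>0$, the operator $\mu\mapsto\Gamma(v\mu)$ has norm at most
\[
CM\Delta t\sum_{j\ge1}(j\Delta t)^{-1/2}e^{-\rho j\Delta t}\le CM\sqrt{\pi/\rho}.
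\]
This is at most $1/2$ for a suitable constant $\rho$. Hence $(I-\Gamma v)^{-1}$ is bounded by $2e^\rho$ in the original norms. The weight $e^{\rho t\Delta t}$ handles $(I-Gv^\top)^{-1}$ in the same way. The bounds on $\Gamma_v$ and $G_v$ follow.

\textbf{Step 3.} The function $\Gamma w(t)$ has mean zero. For $\xi\ne0$, the Cauchy-Schwarz inequality and \eqref{eq:symbols} give
\[
|\widehat{\Gamma w}(t,\xi)|^2\le\frac{\Delta t\,\hat R^2|\zeta|^2}{1-\hat P^2}\,\Delta t\sum_{t'\in\cT}|\hat w(t',\xi)|^2\le\frac{\Delta t}{2\sigma}\sum_{t'\in\cT}|\hat w(t',\xi)|^2.
\]
Parseval's identity and Step 2 yield the first inequality in \eqref{eq:energy}. The second one follows by duality.
\end{proof}

\begin{lem}[Compactness]\label{lm:compact}
For every integer $L\ge1$, there is a subspace of codimension at most $CL^{d+2}$ on which $\|G_v\varphi\|_{2,2}\le CL^{-1}\|\varphi\|_{2,2}$, for every $v$ with $\|v\|_{\infty,\infty}\le M$.
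\end{lem}

\begin{proof}
By Lemma \ref{lm:linear}, it suffices to treat $G$. The function $G\varphi(t)$ has mean zero. Fix $\xi\ne0$, let $y(t)=\widehat{G\varphi}(t,\xi)$, and let $\|\cdot\|$ be the normalized $\ell^2$-norm in time. Since $1-|\hat P|\ge z\hat R^2$, Young's inequality gives
\begin{equation}\label{eq:high}
\|y\|\le\frac{\Delta t\,|\zeta|\hat R}{1-|\hat P|}\|\hat\varphi(\cdot,\xi)\|\le C\omega^{-1/2}\|\hat\varphi(\cdot,\xi)\|.
\end{equation}
This is the desired bound if $|\xi|>L$. If $|\xi|\le L$, we use the recursion
\[
\frac{y(t-1)-y(t)}{\Delta t}=\mathrm{i}\zeta\hat R\,\hat\varphi(t,\xi)-\sigma\omega\hat R\,y(t),\qquad1\le t\le T-1.
\]
By \eqref{eq:high}, the right-hand side has norm at most $CL\|\hat\varphi(\cdot,\xi)\|$. Let $l=\lceil T/L^2\rceil$ and require $y$ to vanish at the multiples of $l$ in $\cT$, of which there are at most $L^2$. Every $t\in\cT$ is at most $l-1<T/L^2$ steps after such a time. Summing the increments, we obtain $\|y\|\le L^{-2}\cdot CL\|\hat\varphi(\cdot,\xi)\|$. Over all frequencies $|\xi|\le L$, we have imposed at most $CL^{d+2}$ real linear conditions on $\varphi$. Parseval's identity concludes the proof.
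\end{proof}

\subsection{Proof of the linear rate of convergence}

In \cite{LP}, semi-concavity and separability serve to bound the best responses in the maximum norm. Lemma \ref{lm:linear} gives this bound for every admissible control.

\begin{lem}[Quadratic growth]\label{lm:growth}
For all $(m,w)\in\cA$ and $\varphi\in\cL$, we have $\|m\|_{\infty,\infty}\le C$ and
\[
\|m-m^\varphi\|_{\infty,2}^2\le C\big(J_\varphi(m,w)-V(\varphi)\big),\qquad\|m-m_h\|_{\infty,2}^2\le C\big(J(m,w)-J(m_h,w_h)\big).
\]
\end{lem}

\begin{proof}
Write $w=mv$. The curve $m$ is the image of $(P^tm_0)_t$ under $(I-\Gamma v)^{-1}$, which gives the first bound. Subtracting the equations for $m$ and $m^\varphi$ gives
\begin{equation}\label{eq:diffm}
m-m^\varphi=\Gamma_{v^\varphi}\big(m(v-v^\varphi)\big).
\end{equation}
By \eqref{eq:energy}, $\|m-m^\varphi\|_{\infty,2}^2\le C\|m\|_{\infty,\infty}\langle|v-v^\varphi|^2,m\rangle$, and \eqref{eq:fund} gives the second bound. For the third one, take $\varphi=\varphi_h$ and use \eqref{eq:convex}.
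\end{proof}

The next lemma follows the descent argument of \cite{KW,LavP,LP}.

\begin{lem}\label{lm:descent}
For any stepsizes and any $k\ge1$,
\[
\bga_1\le C,\qquad\gamma_k\le\bga_k\le C\gamma_k,\qquad\bga_{k+1}\le C\bga_k.
\]
If $\lambda_k$ is given by \eqref{eq:LS}, then $\gamma_{k+1}\le(1-c)\gamma_k$.
\end{lem}

\begin{proof}
Since $(m^1,w^1)$ minimizes $J_{\varphi^0}$, we have $\bga_1\le\langle\varphi^1-\varphi^0,m^1-\bar m^1\rangle$. This is at most the spatial oscillation of $\varphi^1-\varphi^0$, hence at most $dL_f$. The inequality $\gamma_k\le\bga_k$ follows from \eqref{eq:convex}.

By Lemma \ref{lm:growth}, $L_f\|m^k-\bar m^k\|_{\infty,2}^2\le C_0\bga_k$ for a constant $C_0\ge1$. Let $\gamma(\lambda)$ be the value of $\gamma_{k+1}$ obtained with the stepsize $\lambda\in[0,1]$. By the convexity of $J_{\varphi^k}$ and \eqref{eq:flip},
\[
0\le\gamma(\lambda)\le\gamma_k-\lambda\bga_k+\frac{\lambda^2L_f}2\|m^k-\bar m^k\|_{\infty,2}^2\le\gamma_k-\lambda\bga_k+\frac{\lambda^2C_0}2\bga_k.
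\]
The choice $\lambda=1/C_0$ gives $\bga_k\le2C_0\gamma_k$. For any stepsize, it follows that $\bga_{k+1}\le2C_0\gamma_{k+1}\le C\bga_k$. The stepsize \eqref{eq:LS} minimizes the first upper bound on $\gamma(\lambda)$. Comparison with $\lambda=1/C_0$ then gives $\gamma_{k+1}\le(1-\frac1{2C_0})\gamma_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Consider a cycle that starts at $s$. Since $n\le b$, we have $s^+-s\le6b$. By Lemma \ref{lm:descent}, $\bga_k\le C^b\bga_s$ for $s\le k\le s^+$. After $j$ steps of the safeguard, $\bga_{s^++j}\le(1-c)^jC^b\bga_s$. The cycle therefore ends after at most $C_1b$ iterations, for a constant $C_1$. The start $s'$ of the next cycle satisfies
\[
\bga_{s'}\le2^{-b}\bga_s\le2^{-(s'-s)/C_1}\bga_s.
\]
By induction, $\bga_s\le C2^{-s/C_1}$ at the start of every cycle. Within that cycle, $\bga_k\le C^b\bga_s$ and $k-s\le C_1b$, so that $\bga_k\le C^b2^{-k/C_1}$. Since $b=o(s)$ and $s\le k$, the first estimate in \eqref{eq:linear} holds with $\delta=2^{-1/(2C_1)}$. The second one follows from Lemmas \ref{lm:BR} and \ref{lm:growth} and from \eqref{eq:flip}.
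\end{proof}

\subsection{Proof of the factorial rate of convergence}

Assumption \ref{ass:C} holds in this subsection. Since $f[m]$ does not depend on $m(T)$, all curves are now restricted to $\cT\times S$. We first linearize the coupling and the best response at the equilibrium.

Let $\Pi$ be the orthogonal projection onto the functions with zero spatial mean. For $t\ge1$, the point $m_h(t)$ lies in the relative interior of the set of densities. There, $m\mapsto\Pi f(t,\cdot,m)$ is the gradient of the convex function $F(t,\cdot)$. It is differentiable at $m_h(t)$ by Assumption \ref{ass:C}(2). Let $A(t)$ be its derivative, extended by zero on constants, and let $A(0)=0$. As a second derivative of a convex function, $A(t)$ is self-adjoint and positive semi-definite. By \eqref{eq:flip},
\begin{equation}\label{eq:Abound}
\|A(t)y\|_\infty\le2L_f\|y\|_2.
\end{equation}
Let $(Ay)(t)=A(t)y(t)$. The map $y\mapsto y^\sharp$ is an isometry and $\mathcal{I}_h$ is a contraction for the $\mathbb{L}^2$-norms. Hence every curve of densities with $m(0)=m_0$ satisfies
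\begin{equation}\label{eq:Aexp}
\|\Pi(f[m]-\varphi_h)-A(m-m_h)\|_{\infty,2}\le L_\beta\|m-m_h\|_{\infty,2}^{1+\beta}.
\end{equation}

Next let $W=m_hH^c_{pp}(p_h)$. This is a field of symmetric positive semi-definite matrices, bounded by $\|m_h\|_{\infty,\infty}/\alpha\le C$. We define
\[
B=\Gamma_{v_h}WG_{v_h},\qquad K=BA,\qquad\tK=A^{1/2}BA^{1/2}.
\]
The operators $B$ and $\tK$ are self-adjoint and positive semi-definite, and $A^{1/2}K=\tK A^{1/2}$. We have $B=B\Pi=\Pi B$, because $G$ vanishes on spatially constant functions. By Lemma \ref{lm:linear}, all three operators are bounded by a constant for $\|\cdot\|_{\infty,2}$ and for $\|\cdot\|_{2,2}$. Finally, let $e^k=m^k-m_h$.

\begin{lem}[Linearization]\label{lm:expansion}
Let $m$ be a curve of densities with $m(0)=m_0$, and let $e=m-m_h$. Then
\begin{equation}\label{eq:BRexp}
\|m^{f[m]}-m_h\|_{\infty,2}\le C\|e\|_{\infty,2},\qquad\|m^{f[m]}-m_h+Ke\|_{\infty,2}\le C\|e\|_{\infty,2}^{1+\beta}.
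\end{equation}
Moreover, if $k\ge1$ and $\lambda_k=1$, then
\begin{equation}\label{eq:gapexp}
\Big|\bga_{k+1}-\frac12\big\|\tK^{1/2}A^{1/2}(e^{k+1}-e^k)\big\|_{2,2}^2\Big|\le C\|e^k\|_{\infty,2}^{2+\beta}.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} Let $\varphi\in\cL$ and $\eta=\|\varphi-\varphi_h\|_{\infty,\infty}$. In this step, remainders are measured in $\|\cdot\|_{\infty,\infty}$. Subtracting the equations \eqref{eq:HJB} for $\varphi$ and $\varphi_h$ gives
\[
p^\varphi-p_h=G\big(\varphi-\varphi_h+H(p_h)-H(p^\varphi)\big).
\]
We can write $H(p_h)-H(p^\varphi)=\tilde v\cdot(p^\varphi-p_h)$ with $|\tilde v|\le M$. Thus $p^\varphi-p_h=G_{\tilde v}(\varphi-\varphi_h)=\mathcal{O}(\eta)$, by Lemma \ref{lm:linear}. It follows that $v^\varphi-v_h=\mathcal{O}(\eta)$. By \eqref{eq:diffm},
\[
m^\varphi-m_h=\Gamma_{v_h}\big(m^\varphi(v^\varphi-v_h)\big)=\mathcal{O}(\eta).
\]
These three differences are also $\mathcal{O}(1)$, so the product of any two of them is $\mathcal{O}(\eta^{1+\beta})$. In particular, $H(p_h)-H(p^\varphi)=v_h\cdot(p^\varphi-p_h)+\mathcal{O}(\eta^{1+\beta})$. Lemma \ref{lm:linear}, Lemma \ref{lm:BR} and Assumption \ref{ass:C}(1) now give in turn
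\begin{align}
p^\varphi-p_h&=G_{v_h}(\varphi-\varphi_h)+\mathcal{O}(\eta^{1+\beta}),\notag\\
m^\varphi(v^\varphi-v_h)&=-W(p^\varphi-p_h)+\mathcal{O}(\eta^{1+\beta}),\notag\\
m^\varphi-m_h&=-B(\varphi-\varphi_h)+\mathcal{O}(\eta^{1+\beta}).\label{eq:Bexp}
\end{align}
Take $\varphi=f[m]$. Then \eqref{eq:BRexp} follows from \eqref{eq:flip}, \eqref{eq:Aexp} and $B=B\Pi$.

\textbf{Step 2.} Let $\lambda_k=1$, $\epsilon=\|e^k\|_{\infty,2}$ and $\psi=\varphi^{k+1}-\varphi^k$. By \eqref{eq:BRexp} and \eqref{eq:flip}, $\|e^{k+1}\|_{\infty,2}\le C\epsilon$, and the segment $[\varphi^k,\varphi^{k+1}]\subset\cL$ lies within $C\epsilon$ of $\varphi_h$ in the maximum norm. By \eqref{eq:fund}, $V$ is concave on $\cL$ and $m^\varphi$ is a supergradient at $\varphi$. Since $(m^{k+1},w^{k+1})=(m^{\varphi^k},w^{\varphi^k})$, we deduce from \eqref{eq:Bexp} that
\begin{align*}
\bga_{k+1}&=V(\varphi^k)+\langle\psi,m^{\varphi^k}\rangle-V(\varphi^k+\psi)\\
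&=\int_0^1\langle\psi,m^{\varphi^k}-m^{\varphi^k+r\psi}\rangle\,dr=\frac12\langle B\Pi\psi,\Pi\psi\rangle+\mathcal{O}(\epsilon^{2+\beta}).
\end{align*}
By \eqref{eq:Aexp}, $\|\Pi\psi-A(e^{k+1}-e^k)\|_{\infty,2}\le C\epsilon^{1+\beta}$. This gives \eqref{eq:gapexp}.
\end{proof}

For a positive semi-definite operator $X$, let $\mu_1(X)\ge\mu_2(X)\ge\dots$ be its eigenvalues, counted with multiplicity and followed by zeros. The exponent $\kappa$ comes from the next estimate.

\begin{lem}[Decay of the spectrum]\label{lm:spectrum}
For all $j\ge1$, we have $\mu_j(\tK)\le Cj^{-\kappa/2}$.
\end{lem}

\begin{proof}
Let $(y_i)$ be an orthonormal basis for $(\cdot,\cdot)$. By \eqref{eq:Abound}, $\sum_i|A(t)y_i(x)|^2\le4L_f^2$ for each $x\in S$. Averaging over $x$ gives $\tr A(t)^2\le4L_f^2$.

Fix an integer $L\ge1$. Split $A(t)=A'(t)+A''(t)$ spectrally, with $A'(t)$ carrying the eigenvalues larger than $L^{-d/2}$. Then
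\[
\tr A'(t)\le4L_f^2L^{d/2},\qquad0\le A''(t)\le L^{-d/2}I.
\]
The operator $\tK$ has the same eigenvalues as $B^{1/2}AB^{1/2}=X'+X''$, where $X'=B^{1/2}A'B^{1/2}$ and $X''=B^{1/2}A''B^{1/2}$.

The operator $A'$ has an orthonormal eigenbasis for $\langle\cdot,\cdot\rangle$ whose elements $y$ are each supported at a single time. They satisfy $\|y\|_{1,2}^2=\Delta t$. By \eqref{eq:energy}, $\langle By,y\rangle\le C\|G_{v_h}y\|_{2,2}^2\le C\Delta t$. Therefore
\[
\tr X'=\tr(BA')\le C\Delta t\sum_{t\in\cT}\tr A'(t)\le CL^{d/2},
\]
and $\mu_j(X')\le CL^{-2-d/2}$ for $j\ge L^{d+2}$.

On the other hand, $X''\le L^{-d/2}B$. By Lemma \ref{lm:compact} and the min-max principle, $\mu_j(X'')\le CL^{-2-d/2}$ for $j>CL^{d+2}$. Weyl's inequality yields $\mu_j(\tK)\le CL^{-(d+4)/2}$ for $j\ge CL^{d+2}$. Since $L$ is arbitrary and $\mu_1(\tK)\le C$, the lemma follows.
\end{proof}

\begin{lem}[Gain of one cycle]\label{lm:cycle}
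There are constants $s_0$ and $C$ such that every cycle that starts at $s\ge s_0$ satisfies $\bga_{s^+}\le(Cn^{-\kappa})^b\,\bga_s$.
\end{lem}

\begin{proof}
Let $\epsilon=\bga_s^{1/2}$. By Lemma \ref{lm:descent}, we may assume that $\epsilon>0$. By Lemma \ref{lm:growth}, $\|e^s\|_{\infty,2}\le C\epsilon$. We write $\mu_j=\mu_j(\tK)$.

\textbf{Step 1: the gaps are approximate moments.} For $s\le k\le s^+$, let
\[
\pi_k(x)=\prod_{j=s}^{k-1}(1-\lambda_j-\lambda_jx).
\]
We have $e^{k+1}=(1-\lambda_k)e^k+\lambda_k(m^{f[m^k]}-m_h)$, with $\lambda_k\in[0,1]$, and $s^+-s\le6b$. An induction based on \eqref{eq:BRexp} thus gives
\[
\|e^k\|_{\infty,2}+\|\pi_k(K)e^s\|_{\infty,2}\le C^b\epsilon,\qquad\|e^k-\pi_k(K)e^s\|_{\infty,2}\le C^b\epsilon^{1+\beta}.
\]
Define a nonnegative measure $\nu$ on the spectrum of $\tK$ by
\[
\int\phi\,d\nu=\frac12\big\langle\phi(\tK)\,\tK(I+\tK)^2A^{1/2}e^s,\,A^{1/2}e^s\big\rangle.
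\]
Its mass is at most $C\epsilon^2$. If $\lambda_k=1$, then $A^{1/2}(\pi_{k+1}(K)-\pi_k(K))e^s=-(I+\tK)\pi_k(\tK)A^{1/2}e^s$. In this case, \eqref{eq:gapexp} gives $|\bga_{k+1}-\int\pi_k^2\,d\nu|\le C^b\epsilon^{2+\beta}$.

By Theorem \ref{thm:main}(1), $\epsilon^\beta\le C\delta^{\beta s/2}$, whereas $b\log b=o(s)$. Recall that $\tau=b^{-2b}\epsilon^2$. If $s_0$ is a large enough constant, we conclude that
\begin{equation}\label{eq:moments}
\Big|\bga_{k+1}-\int\pi_k^2\,d\nu\Big|\le\frac\tau{2(n+1)}\qquad\text{whenever }s\le k<s^+\text{ and }\lambda_k=1.
\end{equation}

\textbf{Step 2: the polynomial $q_a$.} For $a'\in\R^{n+1}$, let $\mathcal{Q}(a')=\int x^{2b}q_{a'}(x^2)^2\,d\nu(x)$. During the measurement, $\pi_{s+j}(x)=(-x)^j$. By \eqref{eq:moments}, the entries of $\mathcal{M}-\tau I$ differ from those of the matrix of $\mathcal{Q}$ by at most $\tau/(2n+2)$. Hence
\[
\mathcal{Q}(a')+\frac\tau2|a'|^2\le a'^\top\mathcal{M}a'\le\mathcal{Q}(a')+\frac{3\tau}2|a'|^2.
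\]
In particular, $\mathcal{M}$ is positive definite. We compare the minimizer $a$ with the vector $a'$ defined by $q_{a'}(y)=\prod_{i=1}^n(y-\mu_i^2)$. We have $|a'|\le(1+\mu_1^2)^n\le C^n$. On the spectrum of $\tK$, the function $q_{a'}(x^2)$ is bounded by $C^n$ and vanishes for $x>\mu_{n+1}$. By Lemma \ref{lm:spectrum}, and since $b^{-2}\le n^{-\kappa}$,
\begin{equation}\label{eq:Qa}
\mathcal{Q}(a)\le a^\top\mathcal{M}a\le a'^\top\mathcal{M}a'\le C^n\big(\mu_{n+1}^{2b}\epsilon^2+\tau\big)\le(Cn^{-\kappa})^b\epsilon^2.
\end{equation}

\textbf{Step 3: from roots to stepsizes.} Let $x_i=|y_i|^{1/2}$ and $k=s^+-1$. Then
\[
\pi_k(x)=(-x)^{b+2n+1}\prod_{i=1}^n\frac{x_i-x}{1+x_i}.
\]
For $x\ge0$, we have $x|x-x_i|\le\big|x^2-|y_i|\big|\le|x^2-y_i|$. It follows that $|\pi_k(x)|\le x^{b+n+1}|q_a(x^2)|$. Since $\lambda_k=1$, inequality \eqref{eq:moments} yields $\bga_{s^+}\le\mu_1^{2n+2}\mathcal{Q}(a)+\tau$. We conclude with \eqref{eq:Qa}.
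\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Increase $s_0$ so that for $s\ge s_0$, we have $s^+\le2s$ and the factor $Cn^{-\kappa}$ in Lemma \ref{lm:cycle} is at most $1/2$. For such cycles the safeguard is inactive, and the next cycle starts at $s^+$. The first such cycle starts at an index $s_1\le C$, since cycles have length at most $C_1b$.

We have $n\le s$ and $n\log s\le Cb$, so that $n^{\kappa(3n+2)}\le C^b$. We also have $1/n\le2\log^3(j+2)/j$ for $s<j\le s^+$. For every cycle with $s\ge s_1$, Lemma \ref{lm:cycle} thus gives
\[
\bga_{s^+}\le\Big(\frac Cn\Big)^{\kappa(s^+-s)}\bga_s\le\bga_s\prod_{j=s+1}^{s^+}\Big(\frac{C\log^3(j+2)}j\Big)^\kappa.
\]
Let $k\ge s_1$ belong to the cycle that starts at $s$. Multiplying these inequalities over the preceding cycles, and using Lemma \ref{lm:descent} between $s$ and $k$, we obtain
\[
\bga_k\le C^k\,\frac{\log^{3\kappa k}(k+2)}{(s!)^\kappa}.
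\]
Moreover, $k!/s!\le(2s)^{6b}\le C^k$ and $k!\ge(k/e)^k$. This proves \eqref{eq:factorial} for $k\ge s_1$. For $k<s_1$, it follows from \eqref{eq:linear} after increasing $C$.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

In this section \eqref{eq:simple} holds. For a frequency $\xi$, let $\chi_\xi(x)=\sqrt2\cos(2\pi\xi\cdot x)$ and $\varsigma_\xi=\prod_i\frac{\sin(\pi h\xi_i)}{\pi h\xi_i}$, where a factor with $\xi_i=0$ equals $1$. Then
\begin{equation}\label{eq:sinc}
\mathcal{I}_h\chi_\xi=\varsigma_\xi\chi_\xi\ \text{ on }S,\qquad\int_{\mathbb{T}^d}\chi_\xi\,m^\sharp=\varsigma_\xi(\chi_\xi,m).
\end{equation}

\subsection{Proof of the factorial lower bound}

We first construct a problem for which $K$ has $k+1$ well-separated eigenvalues at the scale of its norm.

\begin{lem}\label{lm:instance}
Let $0<\beta\le\min\{1,d/2\}$ and $L_\beta=1$. For every $k\ge1$, there exist a mesh satisfying \eqref{eq:CFL} and $TN^d\le Ck$, a coupling satisfying Assumptions \ref{ass:A}-\ref{ass:C}, and a number $\Lambda\in[ck^{-\kappa/2},1]$ with the following properties. The equilibrium is $m_h=1$. The operator $K$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with norm at most $\Lambda/2$. It has $k+1$ positive eigenvalues at mutual distance at least $c\Lambda/k$.
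\end{lem}

\begin{proof}
\textbf{Step 1: the mesh and the coupling.} Let $T=\lceil8d\sigma N^2\rceil$. Let $N$ be the smallest multiple of $8$ such that $N\ge N_0$ and $(N/8)^dT/8\ge2(k+1)$, where $N_0$ is a large constant. Then \eqref{eq:CFL} holds, $T\ge8$, and $N^{d+2}\le CTN^d\le Ck$.

Let $\Xi=\mathbb{Z}^d\cap[N/8,N/4)^d$. The functions $\chi_\xi$, $\xi\in\Xi$, are orthonormal and have mean zero, both on $\mathbb{T}^d$ and on $S$. Given weights $\rho_\xi\in[1,2]$, define $Y\colon\mathbb{L}^2(\mathbb{T}^d)\to\R^\Xi$ by $(Ym)_\xi=\sqrt{\rho_\xi}\int\chi_\xi m$, and set
\[
\Psi(y)=h\sqrt{h^2+|y|^2},\qquad F^c(m)=a_0h^{d/2}\,\Psi(Ym),\qquad f^c(\cdot,m)=a_0h^{d/2}\,Y^*\nabla\Psi(Ym).
\]
We have $|\nabla\Psi|\le h$, $\nabla\Psi(0)=0$ and $0\le\nabla^2\Psi\le I=\nabla^2\Psi(0)$. In the operator norm, $\nabla^2\Psi$ is Lipschitz continuous with constant $C/h$, independently of $|\Xi|$. It is therefore $\beta$-H\"older continuous with constant $Ch^{-\beta}$. Moreover, $\|Y\|\le\sqrt2$, and the Cauchy-Schwarz inequality gives
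\[
\|Y^*y\|_{\mathbb{L}^\infty}\le Ch^{-d/2}|y|,\qquad\|\nabla Y^*y\|_{\mathbb{L}^\infty}\le Ch^{-1-d/2}|y|.
\]
Thus $f^c$ is monotone and $Ca_0$-Lipschitz in $x$ and in $m$. It satisfies Assumption \ref{ass:C}(2) with the constant $Ca_0h^{d/2-\beta}\le Ca_0$. For a small constant $a_0$, all the assumptions hold. Since $f[1]=0$, the equilibrium is $m_h=1$, with $v_h=0$ and $W=I$.

\textbf{Step 2: the spectrum.} Let $\mathcal{V}_\xi$ be the space of functions $y(t)\chi_\xi(x)$ with $y(0)=0$, identified with $\R^{T-1}$. By \eqref{eq:sinc}, $A$ is the multiplication by $a_0h^{d/2}\rho_\xi\varsigma_\xi^2$ on $\mathcal{V}_\xi$, and it vanishes on the orthogonal complement of $\bigoplus_{\xi\in\Xi}\mathcal{V}_\xi$. The operator $B=\Gamma G$ leaves $\mathcal{V}_\xi$ invariant. It acts there as $\Delta t^2\hat R^2|\zeta|^2U^\top U$, where $U_{tt'}=\hat P^{t'-t}$ for $1\le t\le t'\le T-1$ and $U_{tt'}=0$ otherwise. In particular, $K$ is self-adjoint.

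For $\xi\in\Xi$, we have $z\in[c,1/2]$, $\hat P\in[1/2,1-c]$, $\varsigma_\xi\in[c,1]$ and $h^2|\zeta|^2\in[d/2,d]$. Set $\mu=h^{2+d/2}$, so that $\mu\ge ck^{-\kappa/2}$. Then
\[
K|_{\mathcal{V}_\xi}=\rho_\xi\,\eta_\xi\,U^\top U,\qquad c\mu\le\eta_\xi\le C\mu,
\]
where $\eta_\xi$ and $U$ do not depend on the weights. Since $\|U\|\le(1-\hat P)^{-1}\le C$, the norm of $K$ is at most $\Lambda/2$, with $\Lambda=C\mu$. We have $\Lambda\le1$ if $N_0$ is large.

The matrix $(U^\top U)^{-1}$ is tridiagonal. Its off-diagonal entries are $-\hat P$, and its diagonal entries are $1+\hat P^2$, except the last one, which is $1$. It is thus a negative rank-one perturbation of a Toeplitz matrix with eigenvalues $\vartheta_j^\circ=1+\hat P^2-2\hat P\cos(j\pi/T)$, $1\le j<T$. By interlacing, its eigenvalues $\vartheta_j$, in increasing order, satisfy $\vartheta_{j-1}^\circ\le\vartheta_j\le\vartheta_j^\circ$ for $j\ge2$. Consider the even indices $j\in[T/4,3T/4]$, of which there are at least $T/8$. The corresponding $\vartheta_j$ lie in $[c,4]$, and two consecutive ones satisfy $\vartheta_{j+2}-\vartheta_j\ge\vartheta_{j+1}^\circ-\vartheta_j^\circ\ge c/T$. For each $\xi$, the numbers $\eta_{\xi,j}=\eta_\xi/\vartheta_j$ are therefore at least $c\mu$, and their mutual distances are at least $c\mu/T\ge c\mu/k$.

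\textbf{Step 3: the weights.} Select $2(k+1)$ of these pairs $(\xi,j)$, and draw the weights $\rho_\xi$ independently and uniformly in $[1,2]$. Call two of the eigenvalues $\rho_\xi\eta_{\xi,j}$ close if their distance is less than $c_1\mu/k$. If the constant $c_1$ is small, two eigenvalues with the same $\xi$ are never close. Two eigenvalues with different $\xi$ are close with probability at most $Cc_1/k$. For small $c_1$, the expected number of close pairs is thus at most $k+1$. Fix weights for which there are at most $k+1$ close pairs, and delete one member of each. At least $k+1$ eigenvalues remain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the problem given by Lemma \ref{lm:instance}, and write $\|\cdot\|$ for $\|\cdot\|_{2,2}$. Let $x_0<\dots<x_k$ be the separated eigenvalues, with orthonormal eigenvectors $\phi_0,\dots,\phi_k$. These eigenvectors lie in the range of $\Gamma$, so they vanish at $t=0$ and have zero spatial mean. Let
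\[
m^0=1+e^0,\qquad e^0=\frac\epsilon{\sqrt{k+1}}\sum_{i=0}^k\phi_i,
\]
where $0<\epsilon\le(TN^d)^{-1/2}$ will be chosen below. Then $\|e^0\|_{\infty,\infty}\le1$, so that $m^0$ is a curve of densities with $m^0(0)=m_0$.

We have $\|e\|_{\infty,2}\le\sqrt T\|e\|$. Hence \eqref{eq:BRexp} shows that, for $m=1+e$ with $\|e\|\le\epsilon$,
\begin{equation}\label{eq:rem}
\|m^{f[m]}-1+Ke\|\le\eta\Lambda\|e\|,\qquad\eta\coloneqq CT\epsilon^\beta/\Lambda\le Ck^2\epsilon^\beta.
\end{equation}
Suppose that $\eta\le1/2$. Then we also have $\|m^{f[m]}-1\|\le\Lambda\|e\|$.

Consider a sequence satisfying \eqref{eq:hull}, so that $e^j=\sum_{i<j}c_{ji}(m^{f[m^i]}-1)$ with convex weights $c_{ji}$. Define polynomials by $\pi_0=1$ and $\pi_j(x)=x\sum_{i<j}c_{ji}\pi_i(x)$. The polynomial $\pi_j$ has degree at most $j$, and its coefficients are nonnegative with sum $1$. Hence $\Lambda^j\le\pi_j(\Lambda)\le1$. We claim that
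\begin{equation}\label{eq:track}
\|e^j\|\le\pi_j(\Lambda)\epsilon,\qquad\|e^j-\pi_j(-K)e^0\|\le j\eta\,\pi_j(\Lambda)\epsilon.
\end{equation}
This is clear for $j=0$. If it holds for all $i<j$, then $\|e^j\|\le\sum_ic_{ji}\Lambda\pi_i(\Lambda)\epsilon=\pi_j(\Lambda)\epsilon$. Moreover, by \eqref{eq:rem},
\[
\|e^j-\pi_j(-K)e^0\|\le\sum_{i<j}c_{ji}\big(\Lambda\|e^i-\pi_i(-K)e^0\|+\eta\Lambda\|e^i\|\big)\le j\eta\,\pi_j(\Lambda)\epsilon.
\]
This proves \eqref{eq:track}.

We now interpolate $\pi_k$ at the points $-x_0,\dots,-x_k$. We have $|\Lambda+x_l|\le2\Lambda$ and $|x_i-x_l|\ge|i-l|\,c\Lambda/k$. Lagrange's formula gives
\[
\pi_k(\Lambda)\le\max_i|\pi_k(-x_i)|\sum_{i=0}^k\frac{(2k/c)^k}{i!\,(k-i)!}\le C^k\max_i|\pi_k(-x_i)|.
\]
Consequently, $\|\pi_k(-K)e^0\|\ge2C_2^{-k}\pi_k(\Lambda)\epsilon$ for a constant $C_2\ge2$. Choose $\epsilon=C_3^{-k}$, with a constant $C_3$ so large that $\epsilon\le(TN^d)^{-1/2}$ and $k\eta\le C_2^{-k}$. Then $\eta\le1/2$, and \eqref{eq:track} gives $\|e^k\|\ge(\Lambda/(C_2C_3))^k$. By Lemma \ref{lm:growth}, $\gamma_k\ge c\|e^k\|^2$. Since $\Lambda^2\ge ck^{-\kappa}$, the result follows.
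\end{proof}

\subsection{Proof of the linear lower bound}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\xi=(1,0,\dots,0)$ and $\Theta(t)=\max\{0,1-|t/\Delta t-1|\}$. We consider the couplings
\[
f^c(t,x,m)=a_0\,\Theta(t)\,\chi_\xi(x)\,\psi\Big(\int_{\mathbb{T}^d}\chi_\xi m\Big),
\]
where $\psi\colon\R\to\R$ is Lipschitz continuous, with $1\le\psi'\le3$ and $\psi(1)=2$. Since $|\int\chi_\xi m|\le\sqrt2$ on $\mathcal{D}$, they all satisfy Assumptions \ref{ass:A}-\ref{ass:B} with $L_f=1$ if $a_0>0$ is small enough, depending on $\Delta t$.

For a curve $m$, let $y(m)=\varsigma_\xi(\chi_\xi,m(1))$. The function $f[m]$ equals $a_0\varsigma_\xi\psi(y(m))\chi_\xi$ at $t=1$ and vanishes at all other times. By \eqref{eq:HJB} and \eqref{eq:FP},
\[
m^{f[m]}(1)=1-\Delta t^2\hat R^2|\zeta|^2f[m](1).
\]
Hence $y(m_h)$ is the unique root of $y+D\psi(y)$, where $D=a_0\varsigma_\xi^2\Delta t^2\hat R^2|\zeta|^2>0$. The method learns about $\psi$ only through the values $\psi(y(m^j))$.

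We construct functions $\psi_j$ of the above type and intervals $I_j=[y_j-r_j,y_j+r_j]$ such that $\psi_j$ has slope $2$ on $I_j$ and $y_j+D\psi_j(y_j)=0$. We start from $\psi_0(y)=2y$ and $I_0=[-1,1]$. Once the method has produced $m^j$, we set
\[
\psi_{j+1}(y)=\psi_j(y)\pm\min\Big\{\frac{r_j}2,\ \big(r_j-|y-y_j|\big)_+\Big\},\qquad r_{j+1}=\frac{Dr_j}{2+4D},\qquad y_{j+1}=y_j\mp r_{j+1}.
\]
Since $r_{j+1}\le r_j/4$, the required properties hold for both signs, and $I_{j+1}\subset I_j$. The two candidates for $I_{j+1}$ have disjoint interiors. We choose the sign so that $y(m^j)$ is not interior to $I_{j+1}$, and we give the method the value of $f[m^j]$ computed with $\psi_{j+1}$. Later modifications vanish outside the interior of $I_{j+1}$, so they do not change this value.

For the coupling defined by $\psi_{k+1}$, the method therefore produces $m^0,\dots,m^k$, and $|y(m^k)-y(m_h)|\ge r_{k+1}$. Lemma \ref{lm:growth} gives $\gamma_k\ge c\,r_{k+1}^2=c\,(D/(2+4D))^{2k+2}$, which proves the claim.
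\end{proof}

\section{Conclusion}

We have identified the optimal mesh-independent rate of the GFW algorithm for the theta-scheme in two regimes. For Lipschitz couplings and black-box stepsizes it is linear, and it requires neither semi-concavity nor separability. For $\mathcal{C}^{2,\beta}$ data with $\beta\le\min\{1,d/2\}$ it is $k^{-(\kappa+o(1))k}$, with $\kappa=(d+4)/(d+2)$. A single stepsize rule attains both rates.

The lower bounds are worst-case statements, in which the coupling depends on $k$ while the constants in the assumptions stay fixed. We do not know whether the logarithm in \eqref{eq:factorial} is needed, nor whether $\kappa$ remains optimal for $d=1$ and $\beta>1/2$. As in \cite{LP}, the constants deteriorate as $\sigma\to0$. Finally, the analysis assumes exact arithmetic. Moment matrices are ill-conditioned, and the design of a floating-point version of the rule is left open.

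\begin{thebibliography}{99}

\bibitem{AK} O.~Axelsson and J.~Kar\'atson, \emph{Mesh independent superlinear PCG rates via compact-equivalent operators}, SIAM J. Numer. Anal. 45 (2007).

\bibitem{AzK} B.~Azmi and K.~Kunisch, \emph{On the convergence and mesh-independent property of the Barzilai-Borwein method for PDE-constrained optimization}, IMA J. Numer. Anal. 42 (2022).

\bibitem{BLS} J.~Berry, O.~Ley and F.~J. Silva, \emph{Approximation and perturbations of stable solutions to a stationary mean field game system}, arXiv:2402.16377.

\bibitem{BLP} J.~F. Bonnans, K.~Liu and L.~Pfeiffer, \emph{Error estimates of a theta-scheme for second-order mean field games}, ESAIM Math. Model. Numer. Anal. 57 (2023); arXiv:2212.08128.

\bibitem{BLM} K.~Bredies, D.~A. Lorenz and P.~Maass, \emph{A generalized conditional gradient method and its connection to an iterative shrinkage method}, Comput. Optim. Appl. 42 (2009).

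\bibitem{CT} F.~Camilli and Q.~Tang, \emph{On the quadratic convergence of Newton's method for mean field games with non-separable Hamiltonian}, arXiv:2311.05416.

\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo, \emph{Learning in mean field games: the fictitious play}, ESAIM Control Optim. Calc. Var. 23 (2017).

\bibitem{Fle} R.~Fletcher, \emph{A limited memory steepest descent method}, Math. Program. 135 (2012).

\bibitem{Gu} R.~Gu, \emph{Superlinear convergence of cyclic gradient methods with historical Ritz step sizes}, arXiv:2610.32705.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).

\bibitem{KW} K.~Kunisch and D.~Walter, \emph{On fast convergence rates for generalized conditional gradient methods with backtracking stepsize}, preprint, 2021.

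\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

\bibitem{LavP} P.~Lavigne and L.~Pfeiffer, \emph{Generalized conditional gradient and learning in potential mean field games}, arXiv:2209.12772.

\bibitem{LP} K.~Liu and L.~Pfeiffer, \emph{A mesh-independent method for second-order potential mean field games}, arXiv:2310.20041.

\bibitem{NS1} H.~Nakamura and N.~Saito, \emph{On the generalized conditional gradient method for mean field games with local coupling terms}, arXiv:2601.18224.

\bibitem{NS2} H.~Nakamura and N.~Saito, \emph{On the convergence rates of generalized conditional gradient method for fully discretized mean field games}, arXiv:2602.11640.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Sidi} A.~Sidi, \emph{Vector Extrapolation Methods with Applications}, SIAM, 2017.

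\bibitem{Win} R.~Winther, \emph{Some superlinear convergence results for the conjugate gradient method}, SIAM J. Numer. Anal. 17 (1980).

\bibitem{YCLZ} J.~Yu, X.~Cheng, J.-G. Liu and H.~Zhao, \emph{Convergence analysis and acceleration of fictitious play for general mean-field games via the best response}, preprint.

\bibitem{ZGY} Y.~Zhou, R.~Gu and Y.-X. Yuan, \emph{Structured spectral step-sizes and rebound-aware ordering for gradient methods}, arXiv:2606.25311.

\end{thebibliography}

\end{document}
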